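\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Three quantiles of the supremum identify\\ an Ornstein--Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The three parameters of a stationary Ornstein--Uhlenbeck process can be estimated from daily suprema by fitting their distribution function at finitely many thresholds. This least squares estimator was known to be consistent on a compact parameter set, under an injectivity assumption supported only by numerical tests. We remove both assumptions for large classes of thresholds and prove asymptotic normality at rate $\sqrt n$. Three well-spread quantile levels, the same for all parameter values, are enough, and two never are. Any sufficiently large set of central levels also works, as does almost every set of four levels. If the suprema over two consecutive days are fitted too, any two thresholds are enough, and one never is.
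\end{abstract}

\section{Introduction}

Many temperature records contain only daily extremes. To assess the risk of heat waves from such records, Blanchet-Scalliet, Dorobantu, Gay, Maume-Deschamps and Ribereau \cite{source} model the temperature by a stationary Ornstein--Uhlenbeck (OU) process. They estimate its parameter $\theta_0$ by fitting the cumulative distribution function (cdf) of the daily supremum at $N$ thresholds. Write $\Psi(\theta)$ for the vector of the $N$ values of this cdf. Their main result is that, on a compact parameter set, every limit point $\theta^*$ of the estimator satisfies $\Psi(\theta^*)=\Psi(\theta_0)$. Consistency follows if $\Psi$ is injective, which they leave as a numerical observation. They give no rate.

The law of the supremum has been studied through hitting times in \cite{APP}, jointly with the endpoint in \cite{BDG}, and jointly with the time of the maximum in \cite{MMS}. The closest statistical work is \cite{BDN}, which obtains consistency and asymptotic normality for a pseudo-likelihood estimator. That estimator uses the density of the supremum and the exact values of the observations. Whether finitely many values of the cdf determine the parameter is a finer question than whether the whole law does. To our knowledge it has remained open.

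We prove that three suitable values determine the parameter in the whole, non-compact, parameter space. The reason is that a quantile measure of the skewness of the supremum increases strictly with the time horizon, from its Gaussian value to its Gumbel value. We deduce strong consistency and a central limit theorem for the estimator of \cite{source}, with fixed or data-driven thresholds. We also show that the same data, grouped by pairs of days, identify the parameter from any two thresholds.

Section 2 describes the estimator. Section 3 states and proves the main theorem. Section 4 applies it to the choice of thresholds, and Section 5 says what remains open.

\section{Estimation Problem}

For $\theta=(\beta,\mu,l)\in\Theta=(0,\infty)\times\R\times(0,\infty)$, let $X$ be the stationary solution of
\[dX_u=l\beta(\mu-X_u)\,du+\sqrt\beta\,dB_u .\]
Fix a step $h>0$, called a day. Under the true parameter $\theta_0$ we observe $S_{i,1}=\sup_{[(i-1)h,ih)}X$ for $1\le i\le n$. The two-day suprema $S_{i,2}=\max(S_{i,1},S_{i+1,1})$, $i<n$, are then known as well. Let $F_{n,1}$ and $F_{n,2}$ be the empirical cdfs of these two samples.

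Let $U$ be the stationary solution of $dU=-U\,du+\sqrt2\,dB$, and put
\[M_t=\max_{[0,t]}U,\qquad F(a,t)=\P(M_t\le a).\]
The process $X$ has the law of $(\mu+\sigma U_{l\beta u})_u$ with $\sigma=(2l)^{-1/2}$. With $t=l\beta h$, the triple $(\mu,\sigma,t)$ is a smooth global system of coordinates on $\Theta$, and $S_{i,r}$ has cdf $F((\cdot-\mu)/\sigma,rt)$.

Choose $d\in\{1,2\}$ and thresholds $s=(s_1<\dots<s_N)$, and set
\[\Psi_s(\theta)=\Big(F\big(\tfrac{s_j-\mu}{\sigma},rt\big)\Big)_{j\le N,\ r\le d}.\]
The \emph{levels} of the thresholds are the numbers $p_j=\P_{\theta_0}(S_{1,1}\le s_j)$. We allow random thresholds $s_{j,n}$, provided that $s_{j,n}\to s_j$ almost surely. The main examples are fixed thresholds and the empirical quantiles of $F_{n,1}$ at prescribed levels $p_j$. The estimator $\widehat\theta_n$ minimizes, over all of $\Theta$,
\[Q_n(\theta)=\sum_{r=1}^d\sum_{j=1}^N\Big[F\big(\tfrac{s_{j,n}-\mu}{\sigma},rt\big)-F_{n,r}(s_{j,n})\Big]^2 .\]
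For $d=1$ this is the criterion of \cite{source}.

\section{Theoretical Tools}

This section is devoted to the following result.

\begin{theorem}\label{main}
For each $\delta\in(0,1/2)$ there are a number $\varepsilon(\delta)\in(0,\delta)$ and an integer $N_0(\delta)$, and there are Lebesgue null sets $Z_N\subset(0,1)^N$ for $N\ge5$ and $Z_4(t)\subset(0,1)^4$ for $t>0$, with the following property. Let $h>0$ and $\theta_0\in\Theta$ be arbitrary, and assume one of these conditions.
\begin{itemize}
\item[(A)] $d=1$ and, for some $\delta$, each of $(0,\varepsilon(\delta)]$, $[\delta,1-\delta]$ and $[1-\varepsilon(\delta),1)$ contains a level.
\item[(B)] $d=1$ and, for some $\delta$, at least $N_0(\delta)$ levels lie in $[\delta,1-\delta]$.
\item[(C)] $d=1$, and either $N\ge5$ and $(p_j)\notin Z_N$, or $N=4$ and $(p_j)\notin Z_4(t_0)$.
\item[(D)] $d=2$ and $N\ge2$.
\end{itemize}
Then:
\begin{enumerate}
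\item[(i)] $\theta_0$ is the only solution in $\Theta$ of $\Psi_s(\theta)=\Psi_s(\theta_0)$, and $J=D\Psi_s(\theta_0)$ has rank $3$.
\item[(ii)] Almost surely, $Q_n$ has a unique minimizer $\widehat\theta_n$ on $\Theta$ for all large $n$, and $\widehat\theta_n\to\theta_0$.
\item[(iii)] With $\xi_i=(\ind_{S_{i,r}\le s_j})_{j\le N,r\le d}$ and $\Gamma=\Var(\xi_1)+\sum_{i\ge2}\big(\Cov(\xi_1,\xi_i)+\Cov(\xi_i,\xi_1)\big)$,
\[\sqrt n\,(\widehat\theta_n-\theta_0)\Longrightarrow\mathcal N\big(0,(J^\top J)^{-1}J^\top\Gamma J(J^\top J)^{-1}\big).\]
\end{enumerate}
\end{theorem}

\begin{remark}
The numbers of thresholds allowed by (A) and (D) are minimal. If $d=1$ and $N\le2$, then for every $t$ one can match $\Psi_s(\theta_0)$ by adjusting $\mu$ and $\sigma$. If $N=1$, the law of the entire sequence $(\ind_{S_{i,1}\le s_1})_i$ depends only on $(s_1-\mu)/\sigma$ and $t$.
\end{remark}

Throughout, $\varphi$ and $\Phi$ are the standard normal density and cdf, $f=\partial_aF$, and $*$ is convolution in the time variable on $(0,\infty)$.

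\subsection{Cdf of the supremum}

Let $B$ be a standard Brownian motion on $[0,1]$, let $Y_u=\max B-B_u$, and let $\tau$ be the time of the maximum of $B$. Define a measure $\nu_t$ on $[0,1]$ by $\int g\,d\nu_t=g(0)+g(1)+t\int_0^1g$. Let $\E_{x,t}$ be expectation under the probability whose density with respect to Wiener measure is proportional to
\[\exp\Big(x\int Y\,d\nu_t-\frac t2\int Y^2d\nu_t\Big).\]

\begin{proposition}\label{analytic}
The function $F$ is real analytic in $(a,\sqrt t)\in\R\times[0,\infty)$, and
\begin{equation}\label{density}
f(a,t)=\frac{e^{t/2}}{\sqrt{2\pi}}\,\E\exp\Big(-\frac14\int(a-\sqrt{2t}\,Y)^2d\nu_t\Big)>0 .
\end{equation}
For $t>0$ and given $M_t=a$, the path $(U_{tu})_{u\le1}$ has the law of $a-\sqrt{2t}\,Y$ under $\E_{x,t}$, where $x=a\sqrt{t/2}$.
\end{proposition}

\begin{proof}
Consider the path $w=y+\sqrt{2t}\,B$, with $y$ distributed according to Lebesgue measure. By the formulas of Girsanov and It\^o, the law of $(U_{tu})_{u\le1}$ has, with respect to that of $w$, the density
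\[\varphi(w_0)\exp\Big(\frac t2-\frac{w_1^2-w_0^2}4-\frac t4\int_0^1w^2\Big)=\frac{e^{t/2}}{\sqrt{2\pi}}\exp\Big(-\frac14\int w^2d\nu_t\Big).\]
The change of variable $a=y+\sqrt{2t}\max B$ gives \eqref{density} and the conditional law.

Fix $r_0\ge0$. For real $a$ and $0<\eta\le1$ we have $(a-r_0Y_0)^2\ge\eta(a^2/2-r_0^2Y_0^2)$. Hence, for any $c'>0$, the integrand in \eqref{density} is bounded in modulus by $C\exp(-c(\operatorname{Re}a)^2+c'\|Y\|_\infty^2)$ with $c>0$, as long as $\operatorname{Im}a$ is small and $\sqrt{2t}$ stays in a small complex neighbourhood of $r_0$. Since $\|Y\|_\infty$ has Gaussian tails, both $f$ and $F(a,t)=\int_{-\infty}^0f(a+y,t)dy$ are holomorphic there.
\end{proof}

So the quantile function $q_t(p)$ of $M_t$ is analytic in $(p,\sqrt t)$, with $q_0=\Phi^{-1}$. Our main object is the velocity of the quantiles:
\begin{equation}\label{velocity}
V(a,t)=-\frac{t\,\partial_tF(a,t)}{f(a,t)},\qquad t\,\partial_tq_t(p)=V(q_t(p),t).
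\end{equation}

We recall two classical facts; see \cite{APP}. First, the operator $-\partial_y^2+y\partial_y$ on $L^2((-\infty,a),\varphi)$, with a Dirichlet condition at $a$, has discrete spectrum $0<\lambda_1(a)<\lambda_2(a)<\cdots$. Its spectrum on the whole line is $\{0,1,2,\dots\}$, so $\lambda_2\ge1$ by the min-max principle. Expanding the constant function gives
\begin{equation}\label{spectral}
F(a,t)=\sum_jc_je^{-\lambda_jt},\qquad k(a,t):=-\frac{\partial_tF(a,t)}{\varphi(a)}=\sum_jA_je^{-\lambda_jt},\qquad A_j=\frac{c_j\lambda_j}{\varphi(a)},
\end{equation}
where $c_j=c_j(a)\ge0$, $c_1>0$ and $\sum c_j=\Phi(a)$. In particular $V>0$.

Second, for $z>0$ the function
\[\psi(z,a)=\int_0^\infty r^{z-1}e^{ar-r^2/2}dr\]
satisfies $\partial_a(\varphi\,\partial_a\psi)=z\varphi\psi$, and the hitting time of $a$ from $y<a$ has Laplace transform $\psi(z,y)/\psi(z,a)$. Integrating against $\varphi(y)dy$ yields
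\begin{equation}\label{laplace}
\hat k(a,z):=\int_0^\infty e^{-zt}k(a,t)dt=\sum_j\frac{A_j}{z+\lambda_j}=\frac{\partial_a\psi(z,a)}{z\,\psi(z,a)}.
\end{equation}

The identity in the next statement is a case of the decomposition of a diffusion at its maximum \cite{CFS}; for the OU process see also \cite{MMS}. We include a short proof.

\begin{proposition}\label{monotone}
We have $f=\varphi\,(k*k)$. Moreover, $\partial_tV>0$ on $\R\times(0,\infty)$.
\end{proposition}

\begin{proof}
The Laplace transform of $F(a,\cdot)$ is $(\Phi-\varphi\hat k)/z$. By \eqref{laplace} and the equation for $\psi$, we have $\partial_a(\varphi\hat k)=\varphi-z\varphi\hat k^2$. Since $f\le e^{t/2}$, we may differentiate in $a$ under the integral for $z>1/2$. Thus $f(a,\cdot)$ has transform $\varphi\hat k^2$. This proves the identity, both sides being continuous in $t>0$.

Fix $a$ and omit it from the notation. The function $k$ is not a single exponential, because $k*k=f/\varphi\to1$ as $t\to0$. By \eqref{spectral} it is therefore strictly log-convex, so $\eta=-k'/k$ is strictly decreasing. Now
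\[\frac1{V(t)}=\frac{k*k(t)}{t\,k(t)}=\int_0^1\frac{k(tu)\,k(t(1-u))}{k(t)}\,du .\]
The logarithmic derivative in $t$ of the integrand is $\eta(t)-u\eta(tu)-(1-u)\eta(t(1-u))<0$. Fatou's lemma, applied to the difference quotients, gives $\partial_t(1/V)<0$.
\end{proof}

\subsection{Short horizons}

\begin{proposition}\label{short}
For each $\delta\in(0,1/2)$ there is $t_-\in(0,1)$ with the following property. If $0<t\le t_-$ and $p\in[\delta,1-\delta]$, then $\partial_a^2V(q_t(p),t)>0$, and $V(\cdot,t)$ lies strictly above its tangent at $q_t(p)$ at every other point of $\R$.
\end{proposition}

The proof rests on a probabilistic formula for $V$.

\begin{lemma}\label{repr}
We have $V(a,t)=\sqrt{t/2}\;G(a\sqrt{t/2},t)$, where
\[G(x,t)=\E_{x,t}\Big[-x\,\frac{1-e^{-t\tau}}t+e^{-t\tau}Y_0+2t\int_0^\tau e^{-t(\tau-u)}Y_u\,du\Big]\]
extends smoothly to $\R\times[0,\infty)$. Moreover,
\begin{equation}\label{left}
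V(a,t)\ge\tfrac14(1-e^{-t})\,|a|\qquad(a\le0,\ t>0).
\end{equation}
\end{lemma}

\begin{proof}
Take a standard normal variable $Z_0$ and an independent Brownian motion $W$. For all $t$ at once, realize $(U_{tu})_{u\le1}$ as the solution of
\[Z_u=Z_0-t\int_0^uZ_v\,dv+\sqrt{2t}\,W_u .\]
The map $t\mapsto Z$ is $C^1$ with values in $C[0,1]$, and its local Lipschitz constants are integrable. Put $D=t\,\partial_tZ$. Differentiating the equation shows that $E=D-Z/2$ solves $E_u=-Z_0/2-t\int_0^u(E_v+Z_v)dv$. Hence
\[D_u=\tfrac12Z_u-\tfrac12e^{-tu}Z_0-t\int_0^ue^{-t(u-v)}Z_v\,dv .\]
For fixed $t$, the maximum of $Z$ is almost surely attained at a single time $u^*$, and then $t\,\partial_t\max Z=D_{u^*}$. If $\chi$ is smooth and $\chi'$ has compact support, we get
\[\int\chi'(a)V(a,t)f(a,t)\,da=t\,\partial_t\E\chi(M_t)=\E[\chi'(\max Z)D_{u^*}].\]
So $V(a,t)=\E[D_{u^*}\mid\max Z=a]$. Inserting the conditional law of Proposition \ref{analytic} gives the formula for almost every $a$. The function $G$ is smooth by dominated convergence, so the formula holds for every $a$.

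The law of $Y$ under $\E_{x,t}$ is invariant under time reversal, so $\E_{x,t}\tau=1/2$. Since $Y\ge0$ and $1-e^{-t\tau}\ge\tau(1-e^{-t})$, the bound \eqref{left} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{short}]
By the reflection principle, $\zeta=Y_0+Y_1=2\max B-B_1$ has density proportional to $r^2e^{-r^2/2}$ on $(0,\infty)$. By time reversal,
\[G(x,0)=\tfrac12(m(x)-x),\]
where $m(x)=\E_{x,0}\zeta$ is the mean of the density proportional to $r^2e^{xr-r^2/2}$.

We first show that $m''>0$, in the manner of the classical inequalities for Mills' ratio \cite{Sampford}. Integration by parts gives $m=x+2\E_{x,0}[1/\zeta]$ and $m'=\Var_{x,0}\zeta=3+xm-m^2$. The first relation gives $m'-1=2\Cov_{x,0}(1/\zeta,\zeta)<0$, so $0<m'<1$. The second gives
\[m'''=2m'(1-m')+(x-2m)m''.\]
Thus $m'''>0$ at every zero of $m''$. If $m''(x_0)\le0$, it follows that $m''<0$ on $(-\infty,x_0)$. Then $m'\ge m'(x_0)>0$ on this half-line, which contradicts $m>0$.

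Consequently $\partial_x^2G(\cdot,t)>0$ on $[-5,5]$ for small $t$. The point $x_t=q_t(p)\sqrt{t/2}$ tends to $0$ uniformly in $p\in[\delta,1-\delta]$. Write the tangent to $G(\cdot,t)$ at $x_t$ as $L(x)=\alpha-\gamma x$. Since $m(0)=\sqrt{8/\pi}$, we have $\alpha\to\sqrt{2/\pi}$ and $\gamma\to4/\pi-1$. So $\alpha\le0.81$ and $0.27\le\gamma\le0.28$ for small $t$.

On $[-5,5]\setminus\{x_t\}$, strict convexity gives $G>L$. For $x\ge5$ we have $L<0<G$. For $x\le-5$ and small $t$, \eqref{left} gives
\[G(x,t)\ge\frac{1-e^{-t}}{2t}|x|\ge0.45|x|>0.81+0.28|x|\ge L(x).\qedhere\]
\end{proof}

\subsection{Long horizons}

Put $q_\infty(p)=-\log(-\log p)$. The Gumbel limit of $M_t$ is classical \cite{Pickands}. We need it with derivatives, and we need the sign of a much smaller term.

\begin{proposition}\label{long}
There are numbers $b=b_t\sim\sqrt{2\log t}$ such that $b(q_t-b)\to q_\infty$ in $C^\infty_{\rm loc}(0,1)$ as $t\to\infty$. For each $\delta\in(0,1/2)$ there is $t_+>1$ with the following property. Let $t\ge t_+$, let
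\[0<p_1\le\delta/2,\qquad \delta\le p_2\le1-\delta,\qquad 1-\delta/2\le p_3<1,\]
and put $a_i=q_t(p_i)$. Then $\partial_a^2V(a_2,t)>0$, and some affine function $L$ satisfies $V(a_2,t)\le L(a_2)$ and $V(a_i,t)>L(a_i)$ for $i=1,3$.
\end{proposition}

We begin with the first term of \eqref{spectral}. Let $V_\infty(a)=1/A_1(a)$.

\begin{lemma}\label{eigen}
For large $a$, the functions $\lambda_1,A_1,c_1$ extend holomorphically to $\{|\arg a|<\pi/10,\ |a|\text{ large}\}$, and there
\[\lambda_1\sim a\varphi(a),\qquad A_1\sim a,\qquad c_1\to1\qquad(|a|\to\infty).\]
On the real axis, $V_\infty\sim a^{-1}$, $V_\infty'\sim-a^{-2}$ and $V_\infty''\sim2a^{-3}$. There are $a_*,C>0$ such that
\begin{equation}\label{approx}
V_\infty''(a)\ge a^{-3},\qquad 0\le V_\infty(a)-V(a,t)\le C/t\qquad(a\ge a_*,\ t\ge1).
\end{equation}
\end{lemma}

\begin{proof}
Continue $\psi$ to $\operatorname{Re}z>-1$ by writing $\psi(z,a)=1/z+I(z,a)$, where
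\[I(z,a)=\int_0^1r^{z-1}(e^{ar-r^2/2}-1)dr+e^{a^2/2}\int_1^\infty r^{z-1}e^{-(r-a)^2/2}dr .\]
Let $|z|\le1/2$, $|\arg a|\le\pi/8$ and $|a|\to\infty$. The first integral is $O(e^{2|a|})$. In the second, move the contour to the segment $[1,a]$ followed by $a+[0,\infty)$. On this contour $|e^{-(r-a)^2/2}|\le e^{-|r-a|^2/4}$ and $|(r/a)^{z-1}|\le C(1+|r-a|)^2$. Dominated convergence gives, uniformly,
\[I(z,a)=(1+o(1))\,a^{z-1}/\varphi(a).\]
For $z=-wa\varphi(a)$ with $|w|\le2$, the equation $z\psi(z,a)=0$ therefore reads $w(1+o(1))=1$. By Rouch\'e's theorem it has exactly one root, which is simple, holomorphic in $a$, and tends to $1$. Call the corresponding zero $z=-\lambda(a)$. Then $\lambda\sim a\varphi(a)$, and Cauchy's estimates give $-\lambda'/\lambda\sim a$ in the smaller sector.

Differentiating $\psi(-\lambda(a),a)=0$ shows that the right side of \eqref{laplace} has a pole at $-\lambda(a)$, with residue $-\lambda'/\lambda\ne0$. For large real $a$, compare with the series in \eqref{laplace}. Since $\lambda_2\ge1$, we get $\lambda=\lambda_1$ and $A_1=-\lambda'/\lambda$. The relation $c_1=\varphi A_1/\lambda_1$ and Cauchy's estimates give the remaining asymptotics.

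For large real $a$, write $\tilde k(t)=e^{\lambda_1t}k(a,t)=A_1+R(t)$. The function $R$ is nonnegative and decreasing. As $\lambda_1\le1/2$,
\[\kappa:=\int_0^\infty R=\sum_{j\ge2}\frac{A_j}{\lambda_j-\lambda_1}\le4\hat k(a,1)=4\Big(a+\frac{\varphi(a)}{\Phi(a)}\Big)\le4(a+1).\]
We have $1/V=\tilde k*\tilde k/(t\tilde k)$ and $\tilde k*\tilde k(t)\ge A_1t\,\tilde k(t)$. Also $R*R(t)\le2\kappa R(t/2)\le4\kappa^2/t$. Hence
\[A_1\le\frac1V\le A_1+\frac{2\kappa}t+\frac{4\kappa^2}{A_1t^2}.\]
Since $V_\infty-V\le V_\infty^2(1/V-A_1)$, this proves \eqref{approx}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{long}]
We use a standard interpolation fact twice. Let $g_t$ be smooth functions on an open subset of $\R$ or $\R^2$. Suppose that, on compact sets, $g_t=O(\eta_t)$, and that for each $j$ the pure derivatives of order at most $j$ are $O(K_t^j)$, where $K_t\ge1$. Then each derivative of $g_t$ is locally $O(\eta_t^{1/2}K_t^{j})$ for some $j$. Indeed, after multiplication by a cutoff, the Fourier transform at frequency $\omega$ is both $O(\eta_t)$ and $O(K_t^j(1+|\omega|)^{-j})$. One takes the geometric mean of these bounds and inverts.

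\emph{The Gumbel limit.} For large $t$, define $b$ by $t\lambda_1(b)=1$; then $b\sim\sqrt{2\log t}$. For $x\in\R$ and $u>0$, put
\[H_t(x,u)=F(b+x/b,tu)=c_1(b+x/b)\exp\Big(-u\frac{\lambda_1(b+x/b)}{\lambda_1(b)}\Big)+g_t(x,u).\]
By Lemma \ref{eigen}, the first term tends to $\exp(-ue^{-x})$ locally uniformly in complex $(x,u)$, hence with all derivatives. By \eqref{spectral}, $0\le g_t\le e^{-tu}$ and $|\partial_u^jH_t|\le C_ju^{-j}$.

To bound the derivatives in $x$, let $\bar U=(U_0+U_t+\int_0^tU)/(2+t)$. For all $v\in[0,t]$ we have $\Cov(U_v,\bar U)=2/(2+t)=\Var\bar U$. So $\bar U$ is independent of $M_t-\bar U$, which gives $|\partial_a^jF(a,t)|\le C_j(2+t)^{j/2}$. Interpolation with $K_t=\sqrt t$ now shows that all derivatives of $g_t$ tend to $0$. Thus $H_t\to\exp(-ue^{-x})$ in $C^\infty_{\rm loc}$. Inverting in $x$ at $u=1$ gives the convergence of the quantile functions.

\emph{Local convexity.} Both $bV(b+x/b,t)=-(\partial_uH_t/\partial_xH_t)(x,1)$ and $bV_\infty(b+x/b)$ tend to $1$ in $C^\infty_{\rm loc}(\R)$. Their difference is $O(b/t)$ by \eqref{approx}. Interpolation with $K_t=1$ gives, for bounded $x$,
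\[\partial_a^2V(b+x/b,t)=V_\infty''(b+x/b)+O(b^{3/2}t^{-1/2})\sim2b^{-3}.\]
In particular $\partial_a^2V(a_2,t)>0$ for large $t$.

\emph{The affine function.} Let $L$ be the tangent to $V_\infty$ at $a_2$. Then $V(a_2,t)\le L(a_2)$, and
\[L(a)=\frac{2+o(1)}b-\frac{1+o(1)}{b^2}\,a,\]
where the $o(1)$ terms do not depend on $a$ and are uniform in $p_2$. Let $a\in\{a_1,a_3\}$. By the Gumbel limit, $|a-a_2|\ge c/b$ with $c=c(\delta)>0$. For large $t$ there are three cases.
\begin{itemize}
\item If $a\ge3b$, then $L(a)<0<V(a,t)$.
\item If $a_*\le a\le3b$, then \eqref{approx} gives $V(a,t)-L(a)\ge\frac12(3b)^{-3}(c/b)^2-C/t>0$.
\item If $a\le a_*$, then Proposition \ref{monotone} and \eqref{left} give $V(a,t)\ge V(a,1)\ge c'(1+|a|)$ with an absolute constant $c'>0$. This exceeds $L(a)$, which is at most $3(1+|a|)/b$.\qedhere
\end{itemize}
\end{proof}

\subsection{Identifiability}

Normalize the quantile functions by $\bar q_t=(q_t-q_t(1/2))/q_t'(1/2)$, where a prime on $q_t$ denotes the derivative in $p$. By Propositions \ref{analytic} and \ref{long}, the map $t\mapsto\bar q_t$ is continuous from the compact interval $[0,\infty]$ to $C^\infty_{\rm loc}(0,1)$.

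\begin{proposition}\label{skew}
For each $\delta\in(0,1/2)$ there is $\varepsilon\in(0,\delta/2]$ such that, whenever $p_1\le\varepsilon$, $\delta\le p_2\le1-\delta$ and $p_3\ge1-\varepsilon$, the ratio
\[\rho(t)=\frac{q_t(p_3)-q_t(p_2)}{q_t(p_2)-q_t(p_1)}\]
has a positive derivative on $(0,\infty)$. In particular it is strictly increasing on $[0,\infty]$.
\end{proposition}

\begin{proof}
Put $a_i=q_t(p_i)$. By \eqref{velocity},
\[t\,\frac{\rho'(t)}{\rho(t)}=\frac{V(a_3,t)-V(a_2,t)}{a_3-a_2}-\frac{V(a_2,t)-V(a_1,t)}{a_2-a_1}.\]
Suppose that $t\le t_-$ or $t\ge t_+$, and let $L$ be the affine function given by Proposition \ref{short} or \ref{long}. The first quotient is larger than the slope of $L$ and the second is smaller. This holds for any $\varepsilon\le\delta/2$.

For $t\in[t_-,t_+]$, both $|a_2|$ and $V(a_2,t)$ are bounded by some $K=K(\delta)$. As $\varepsilon\to0$, we have $a_1\le q_{t_+}(\varepsilon)\to-\infty$ and $a_3\ge\Phi^{-1}(1-\varepsilon)\to\infty$. Put $c=(1-e^{-t_-})/4$. For small $\varepsilon$, the first quotient is at least $-K/(a_3-K)>-c/2$. By \eqref{left}, the second is at most $(K-c|a_1|)/(K+|a_1|)<-c/2$.
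\end{proof}

Say that a vector of levels $p=(p_j)$ \emph{separates} $t\in(0,\infty)$ if the $N\times3$ matrices
\[\big(1,q_t(p_j),\partial_tq_t(p_j)\big)_j\qquad\text{and}\qquad\big(1,q_t(p_j),q_{t'}(p_j)\big)_j,\quad t'\in[0,\infty]\setminus\{t\},\]
all have rank $3$. Adding levels preserves this property.

\begin{proposition}\label{separate}
One can choose $\varepsilon(\delta)$, $N_0(\delta)$, $Z_N$ and $Z_4(t)$ so that, under each of (A), (B) and (C), the levels separate $t_0$.
\end{proposition}

For (C) we use a dimension count that goes back to Sontag \cite{Sontag}.

\begin{lemma}\label{generic}
Let $\mathcal M$ be a second countable manifold of dimension less than $N$, and $\mathcal I$ an open interval. Let $\Delta:\mathcal M\times\mathcal I\to\R$ be smooth, with each $\Delta(y,\cdot)$ analytic and not identically zero. Then the set of $p\in\mathcal I^N$ such that $\Delta(y,p_1)=\dots=\Delta(y,p_N)=0$ for some $y$ is Lebesgue null.
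\end{lemma}

\begin{proof}
At such a pair $(y,p)$, each $p_j$ is a zero of finite order $n_j$, hence a simple zero of $\partial_p^{n_j-1}\Delta(y,\cdot)$. By the implicit function theorem, the pairs with given orders $(n_j)$ lie locally on the graph of a smooth function of $y$. So the set is covered by countably many smooth images of manifolds of dimension less than $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{separate}]
(A) For three levels, the first matrix is singular exactly when $\rho'(t)=0$, and the second exactly when $\rho(t')=\rho(t)$. Proposition \ref{skew} excludes both. In particular, as functions on $(0,1)$,
\begin{equation}\label{indep}
\begin{gathered}
1,\,q_t,\,q_{t'}\ \text{are linearly independent for }t\ne t'\text{ in }[0,\infty],\\
1,\,q_t,\,\partial_tq_t\ \text{are linearly independent for }0<t<\infty.
\end{gathered}
\end{equation}

(B) Let $\omega_t=q_t''/q_t'=\bar q_t''/\bar q_t'$. Differentiating \eqref{velocity} in $p$ gives $t\,\partial_t\log q_t'=\partial_aV(q_t,t)$, and then
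\begin{equation}\label{omega}
t\,\partial_t\omega_t=\partial_a^2V(q_t,t)\,q_t'.
\end{equation}
Put $\Omega_{t,t'}=\omega_{t'}-\omega_t$ for $t\ne t'$ in $[0,\infty]$, and $\Omega_{t,t}=\partial_t\omega_t$ for $0<t<\infty$. Up to positive factors, these are the second derivatives of $q_{t'}$ and of $\partial_tq_t$ with respect to the variable $q_t$. They are analytic in $p$, and none vanishes identically, by \eqref{indep}. If $N$ levels in $[\delta,1-\delta]$ fail to separate $t$, Rolle's theorem shows that some $\Omega_{t,t'}$ has at least $N-2$ zeros in $[\delta,1-\delta]$. It is thus enough to bound the number of these zeros uniformly in $(t,t')$.

Suppose that this number tends to infinity along a sequence $(t_i,t_i')$, which we may take to converge to $(t,t')\in[0,\infty]^2$. By \eqref{omega} and Propositions \ref{short} and \ref{long}, $\partial_v\omega_v>0$ on $[\delta,1-\delta]$ for $0<v\le t_-$ and for $t_+\le v<\infty$. So if $t=t'\in\{0,\infty\}$, there are no zeros for large $i$, a contradiction.

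In all other cases $\Omega_{t_i,t_i'}$ tends to $\Omega_{t,t'}$ in $C^\infty[\delta,1-\delta]$, after division by $t_i'-t_i$ when $t=t'$ and $t_i\ne t_i'$. The limit is analytic and nonzero. So $[\delta,1-\delta]$ is covered by finitely many compact intervals, on each of which some derivative of the limit does not vanish. The same then holds for $\Omega_{t_i,t_i'}$ with $i$ large, and Rolle's theorem bounds its number of zeros. This is again a contradiction.

(C) Apply Lemma \ref{generic} to $\Delta=\alpha_0+\alpha_1q_t(p)+\alpha_2q_{t'}(p)$, with $\alpha$ in the unit sphere of $\R^3$ and $t\ne t'$ in $(0,\infty)$. Its hypothesis holds by \eqref{indep}. The manifold has dimension $4$ if $t$ varies, and $3$ if $t$ is fixed. Apply it three more times, with $q_{t'}$ replaced by $q_0$, $q_\infty$ and $\partial_tq_t$; the dimension is then smaller by one. The union of the four null sets is $Z_N$ when $t$ varies and $N\ge5$. It is $Z_4(t)$ when $t$ is fixed and $N=4$.
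\end{proof}

The next statement replaces both the injectivity and the compactness assumed in \cite{source}.

\begin{proposition}\label{stable}
Under each of (A)--(D), the matrix $J$ has rank $3$. Moreover, if $s^i\to s$ and $\theta_i\in\Theta$ satisfy $\Psi_{s^i}(\theta_i)\to\Psi_s(\theta_0)$, then $\theta_i\to\theta_0$.
\end{proposition}

\begin{proof}
Let $d=1$, so that the levels $p$ separate $t_0$. The differential at $\theta_0$ of the $j$th component of $\Psi_s$ is
\[-\sigma_0^{-1}f(q_{t_0}(p_j),t_0)\,\big[d\mu+q_{t_0}(p_j)\,d\sigma+\sigma_0\,\partial_tq_{t_0}(p_j)\,dt\big],\]
so $J$ has rank $3$. Put $p^i=\Psi_{s^i}(\theta_i)$. Then $p^i\to p$ and
\begin{equation}\label{match}
s^i_j=\mu_i+\sigma_iq_{t_i}(p^i_j).
\end{equation}
Hence $(1,s_j^i,\bar q_{t_i}(p_j^i))_j$ has rank at most $2$. For any limit point $t'\in[0,\infty]$ of $(t_i)$, the same is true of $(1,s_j,\bar q_{t'}(p_j))_j$. Since $s_j=\mu_0+\sigma_0q_{t_0}(p_j)$, separation forces $t'=t_0$. So $t_i\to t_0$, and \eqref{match} for $j=1,2$ gives $(\mu_i,\sigma_i)\to(\mu_0,\sigma_0)$.

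Let $d=2$, and consider $\Lambda(a,t)=(F(a,t),F(a,2t))$. In the coordinates $(p,t)$, where $a=q_t(p)$, it becomes $(p,F(q_t(p),2t))$. By \eqref{velocity} and Proposition \ref{monotone},
\[t\,\frac{d}{dt}F(q_t(p),2t)=f(a,2t)\,\big[V(a,t)-V(a,2t)\big]<0 .\]
So $\Lambda$ is a diffeomorphism from $\R\times(0,\infty)$ onto an open subset of $\R^2$. Applying $\Lambda^{-1}$ to the components of $\Psi_s(\theta)$ with $j=1,2$ recovers $t$ and $a_j=(s_j-\mu)/\sigma$. Then $\sigma=(s_2-s_1)/(a_2-a_1)$ and $\mu=s_1-\sigma a_1$. This expresses $\theta$ as a smooth function of $(s,\Psi_s(\theta))$, defined on an open set, and both claims follow.
\end{proof}

\subsection{Consistency and asymptotic normality}

By the mixing property in \cite[Section 3.2]{source}, the stationary sequence $(S_{i,1},S_{i,2})_i$ is $\rho$-mixing at an exponential rate. It is therefore strongly mixing at an exponential rate, and ergodic. We use the following result; see \cite[Chapter 7]{Rio} and \cite{Bucher}. For a stationary sequence of random vectors with continuous marginal cdfs and strong mixing coefficients $O(n^{-c})$, $c>1$, the empirical process converges in law, for the uniform norm, to a centred Gaussian process with continuous paths. Its covariance is the sum over all lags of the covariances of the indicators.

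\begin{proof}[Proof of Theorem \ref{main}]
Part (i) is contained in Proposition \ref{stable}. Write $s^n=(s_{j,n})_j$ and
\[e_n=\big(F_{n,r}(s_{j,n})\big)_{j,r}-\Psi_{s^n}(\theta_0),\qquad Q_n(\theta)=|\Psi_{s^n}(\theta)-\Psi_{s^n}(\theta_0)-e_n|^2 .\]
The Glivenko--Cantelli theorem for ergodic sequences gives $e_n\to0$ almost surely. Since $s^n\to s$, the result just quoted gives $\sqrt n\,e_n\Rightarrow\mathcal N(0,\Gamma)$.

The function $Q=|\Psi_s(\cdot)-\Psi_s(\theta_0)|^2$ has Hessian $2J^\top J$ at $\theta_0$, which is positive definite. Let $\mathcal B\subset\Theta$ be a closed ball centred at $\theta_0$ on which the Hessian stays positive definite. Work on the event where $e_n\to0$ and $s^n\to s$. Then $Q_n\to Q$ in $C^2(\mathcal B)$, so $Q_n$ is strictly convex on $\mathcal B$ for large $n$. Also $Q_n(\theta_0)\to0$, whereas Proposition \ref{stable} gives
\[\liminf_n\ \inf_{\Theta\setminus\mathcal B}Q_n>0 .\]
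So for large $n$, $Q_n$ has a unique minimizer on $\Theta$, and it lies in $\mathcal B$. Since $\mathcal B$ can be taken arbitrarily small, (ii) follows.

For large $n$, Taylor's formula gives
\[0=\nabla Q_n(\widehat\theta_n)=-2\,D\Psi_{s^n}(\theta_0)^\top e_n+\Big(\int_0^1\nabla^2Q_n\big(\theta_0+u(\widehat\theta_n-\theta_0)\big)du\Big)(\widehat\theta_n-\theta_0).\]
Almost surely, $D\Psi_{s^n}(\theta_0)\to J$ and the integral tends to $2J^\top J$. Slutsky's lemma gives (iii).
\end{proof}

\section{Applications}

\subsection{Fixed thresholds}

We can now verify the injectivity assumption of \cite{source} in several situations.

\begin{corollary}
\begin{enumerate}
\item For $d=1$, $N\ge7$ and almost every $s$, the map $\Psi_s$ is injective on all of $\Theta$.
\item Let $d=1$, and let $\Theta_c\subset\Theta$ and $K\subset\R$ be compact. There is an integer $N_1$ such that $\Psi_s$ is injective on $\Theta_c$ whenever $N_1$ thresholds lie in $K$. It is also injective on $\Theta_c$ for $N=3$, if $s_2\in K$ and both $-s_1$ and $s_3$ are large enough.
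\item For $d=2$, $N\ge2$ and every $s$, the map $\Psi_s$ is injective on all of $\Theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{indep}, distinct parameters give distinct cdfs of $S_{1,1}$. Lemma \ref{generic}, applied to the difference of these cdfs on the $6$-dimensional manifold $\{\theta\ne\theta'\}$, gives the first claim. For the second, the levels of the points of $K$ lie in one interval $[\delta,1-\delta]$ for all $\theta_0\in\Theta_c$. The levels of $s_1$ and $s_3$ tend to $0$ and $1$ uniformly on $\Theta_c$ as $-s_1,s_3\to\infty$. So (B), respectively (A), holds at every $\theta_0\in\Theta_c$. The third claim follows from (D).
\end{proof}

\subsection{Empirical quantiles}

The numerical study of \cite{source} uses the empirical quantiles at the levels $j/(N+1)$, with $N=4$. These levels satisfy (A) with $\delta=1/3$ once $N$ exceeds an absolute constant. The estimator is then consistent and asymptotically normal for every $\theta_0$ and every $h$.

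There are two ways to obtain the same conclusion while keeping $N=4$. One can perturb the four levels by an arbitrarily small random vector that has a density and is independent of the data; then (C) holds with probability one. Or one can keep the levels and use $d=2$, which needs no further data and only evaluations of the same function $F$.

In each case, the delta method gives strong consistency and asymptotic normality for the plug-in estimator of any risk measure that is differentiable in $\theta$.

\section{Conclusion and future research directions}

Least squares estimation from suprema is strongly consistent and asymptotically normal on the whole parameter space. This can be achieved with the minimal number of thresholds: three for daily suprema, and two when pairs of days are also used.

For $d=1$ we have not covered every choice of levels. The constants $\varepsilon(\delta)$ and $N_0(\delta)$ are not explicit, and the unperturbed levels $(0.2,0.4,0.6,0.8)$ remain open. We conjecture that $V(\cdot,t)$ is strictly convex on $\R$ for every $t>0$. By the formula for $\rho'/\rho$ in the proof of Proposition \ref{skew}, this would extend Theorem \ref{main} to any three thresholds.

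\end{document}
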